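# A Short Convergence Proof for a Decomposition Method Related to Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilb and Langer proved a convergence rate for parallel and sequential decomposition methods with relaxation and approximate local minimization, applied to a predual total variation problem. We give a shorter proof of their theorem, in their general Hilbert space setting and with their constants. A sequential sweep is compared with a step towards a minimizer by exchanging one local correction at a time, and each exchange is controlled by a single test of the local accuracy condition. Neither exact local minimizers nor bounds on the lengths of the steps are needed. The same proof allows the number of subproblems in the rate to be replaced by a quantity depending on the partial sums of the partition of unity.

## 1 Introduction

Large imaging problems are often solved by splitting them into subproblems, which are then treated in parallel or one after another. A standard example is the total variation model

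$$
\inf_{u\in L^2(\Omega)^m\cap BV(\Omega)^m}\ \tfrac12\|Tu-g\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2+\lambda\int_\Omega|Du| \tag{1}
$$

on a bounded Lipschitz domain $\Omega$, with data $g$, a bounded linear operator $T$, and parameters $\beta\ge0$, $\lambda>0$. A direct splitting of (1) may converge to a point that is not a minimizer [7]. One therefore splits the predual problem

$$
\inf_{p\in K}\Big\{\mathcal D(p):=\tfrac12\|\Lambda p-f\|_{B^{-1}}^2\Big\}. \tag{2}
$$

Here $\Lambda=\operatorname{div}$ maps $V=H_0^{\mathrm{div}}(\Omega)^m$ to $W=L^2(\Omega)^m$, $f=T^*g$, the operator $B=T^*T+\beta I$ is assumed to be coercive, and $K=\{p\in V:|p|_F\le\lambda\text{ a.e.}\}$; see [5].

For denoising, convergent splittings of (2) were given by Hintermüller and Langer [6] and by Chang, Tai, Wang and Yang [3]. The latter decompose the constraint set, as in Tai [11], and obtain the rate $O(1/n)$ for exact local minimization. Hilb and Langer [5, Theorem 4.2] extended this to general $T$ and to local solvers that achieve only a fixed fraction $\rho$ of the best possible decrease. To our knowledge, theirs is the only earlier proof of the full statement. Park's theory of additive Schwarz methods [9] covers the parallel method with $\rho=1$. His recent analysis of successive methods [10] uses a different notion of inexactness.

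The difficulty lies in the sequential method, where each correction changes the later subproblems. In [5] this effect is controlled through the lengths of the steps. We instead start from a step towards a minimizer and replace its local pieces by the computed corrections, one at a time. Each replacement produces an error that is linear in the difference of the two corrections. The local accuracy condition supplies a gain that is quadratic in the same difference. Completing the square removes the difference, and what remains telescopes.

Sections 2 and 3 describe the setting and the algorithms. Section 4 contains the proof, which uses no result from the literature. Section 5 compares it with earlier work and discusses the constants, and Section 6 concludes.

## 2 Fundamentals

We study (2) in the generality of [5, Remark 6.6]. Let $V,W$ be real Hilbert spaces, $f\in W$, and $\Lambda:V\to W$ bounded and linear. Let $B^{-1}:W\to W$ be bounded, self-adjoint and positive definite, and write $\|u\|_{B^{-1}}^2:=\langle B^{-1}u,u\rangle_W$. The set $K\subset V$ is nonempty, closed and convex, and $\mathcal D$ is coercive on $K$. We use the semidefinite form and seminorm

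$$
\langle w,z\rangle_*:=\langle B^{-1}\Lambda w,\Lambda z\rangle_W,\qquad
\|w\|_*^2:=\langle w,w\rangle_*\le\|B^{-1}\|\,\|\Lambda\|^2\|w\|_V^2 .
$$

For fixed $p\in V$, the *gain* $G(w):=\mathcal D(p)-\mathcal D(p+w)$ of a correction $w$ has the form

$$
G(w)=\ell(w)-\tfrac12\|w\|_*^2 \tag{3}
$$

with a linear functional $\ell$. Thus $G$ is concave, $G(0)=0$, and for $s,w,z\in V$ and $\omega\in[0,1]$,

$$
G(w+z)=G(w)+G(z)-\langle w,z\rangle_*, \tag{4}
$$

$$
G\big((1-\omega)w+\omega s\big)=(1-\omega)G(w)+\omega G(s)+\tfrac{\omega(1-\omega)}2\|s-w\|_*^2 . \tag{5}
$$

### 2.1 Decomposition Setting

Let $\theta_1,\dots,\theta_M:V\to V$ be bounded linear operators with

$$
\sum_{i=1}^M\theta_i=I,\qquad \sum_{i=1}^M\theta_iK=K. \tag{6}
$$

In domain decomposition, $\theta_i$ is multiplication by $\tilde\theta_i$, where the functions $\tilde\theta_i\in W^{1,\infty}(\Omega)$ form a nonnegative partition of unity.

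## 3 Algorithm

**Definition 3.1.** Let $\rho\in(0,1]$, $F:V\to\mathbb R$ and $C\subset V$. A point $\tilde v\in C$ is a *$\rho$-approximate minimizer* of $F$ on $C$ with respect to $q\in V$ if

$$
F(q)-F(\tilde v)\ge\rho\,\big(F(q)-F(v)\big)\qquad\text{for all }v\in C.
$$

When $F$ attains its minimum on $C$, this is [5, Definition 3.1]. We do not need attainment.

Both algorithms start from some $p^0\in K$. In iteration $n$, for $i=1,\dots,M$, they choose a $\rho$-approximate minimizer $\tilde v_i^n$ of

$$
v\mapsto\mathcal D\big(p_{i-1}^n+v-\theta_ip^n\big)
$$

on $\theta_iK$ with respect to $\theta_ip^n$. They then set

$$
s_i:=\tilde v_i^n-\theta_ip^n,\qquad p^{n+1}:=p^n+\sigma\sum_{i=1}^Ms_i .
$$

They differ in the range of $\sigma$ and in the base points $p_{i-1}^n$.

**Algorithm 1 (parallel decomposition).** Here $\sigma\in(0,\frac1M]$ and $p_{i-1}^n:=p^n$ for all $i$.

**Algorithm 2 (sequential decomposition).** Here $\sigma\in(0,1]$, $p_0^n:=p^n$ and $p_i^n:=p_{i-1}^n+\sigma s_i$.

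Suppressing the index $n$, we write

$$
C_i:=\theta_i(K-p^n),\qquad G_i(w):=\mathcal D(p_{i-1}^n)-\mathcal D(p_{i-1}^n+w).
$$

The set $C_i$ is convex, and Definition 3.1 says that

$$
s_i\in C_i\qquad\text{and}\qquad G_i(w)\le\tfrac1\rho\,G_i(s_i)\quad\text{for all }w\in C_i. \tag{7}
$$

## 4 Convergence Analysis

We first check that the energy decreases and state the theorem. We then prove an estimate for a single iteration, from which both parts of the rate follow.

### 4.1 Monotonicity

**Lemma 4.1.** *For both algorithms and all $n$, we have $p^n\in K$ and*

$$
\mathcal D(p^n)-\mathcal D(p^{n+1})\ge\sigma\sum_{i=1}^MG_i(s_i)\ge0 .
$$

*Proof.* If $p^n\in K$, then $p^{n+1}=(1-\sigma)p^n+\sigma\sum_i\tilde v_i^n\in K$ by (6). Moreover $0\in C_i$, so $G_i(s_i)\ge0$ by (7).

In Algorithm 1 all $G_i$ coincide, the energy decreases by $G_1(\sum_i\sigma s_i)$, and $M\sigma\le1$. In Algorithm 2 it decreases by $\sum_iG_i(\sigma s_i)$, and $\sigma\le1$. In either case the claim follows from concavity and $G_i(0)=0$. ∎

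Fix a minimizer $\hat p$ of (2) and put

$$
e_n:=\mathcal D(p^n)-\mathcal D(\hat p),\qquad
R_{\hat p}:=\sup\{\|p-\hat p\|_V:\ p\in K,\ \mathcal D(p)\le\mathcal D(p^0)\}.
$$

By Lemma 4.1 and coercivity, $e_n$ is nonnegative and nonincreasing, and $\|p^n-\hat p\|_V\le R_{\hat p}<\infty$.

### 4.2 Main Result

Set

$$
C_\theta:=\Big(\sum_{i=1}^M\|\theta_i\|^2\Big)^{1/2},\qquad
\Phi:=\sqrt{\|B^{-1}\|}\,\|\Lambda\|\,C_\theta R_{\hat p},
$$

and let $\nu>0$ be any number such that

$$
\sum_{i=1}^{M-1}\|\theta_{i+1}+\dots+\theta_M\|^2\le\nu^2C_\theta^2 . \tag{8}
$$

Each summand is at most $MC_\theta^2$ by the Cauchy–Schwarz inequality, so $\nu=M$ is always admissible.

**Theorem 4.2.** *Let $\alpha:=1$ for Algorithm 1 and $\alpha:=1+\nu\sigma(1+\sqrt{1-\rho})$ for Algorithm 2. Let $n_0:=\min\{n\in\mathbb N_0:e_n<\alpha\Phi^2\}$, with $\min\emptyset:=\infty$. Then*

$$
\mathcal D(p^n)-\mathcal D(\hat p)\le
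\begin{cases}
\big(1-\frac{\rho\sigma}{2\alpha}\big)^n\big(\mathcal D(p^0)-\mathcal D(\hat p)\big)&\text{if }n\le n_0,\\[4pt]
\frac{2\Phi^2}{\rho\sigma}\,\alpha^2\,(n-n_0+1)^{-1}&\text{if }n\ge n_0 .
\end{cases} \tag{9}
$$

*In particular, $\mathcal D(p^n)\to\mathcal D(\hat p)$.*

Since $(1+\sqrt{1-\rho})^2=2-\rho+2\sqrt{1-\rho}$, the case $\nu=M$ is exactly [5, Theorem 4.2]. The proof is completed in Section 4.4.

### 4.3 Two Useful Results

**Lemma 4.3.** *For all $w\in C_i$, $z\in V$ and $\omega\in(0,1)$,*

$$
G_i(w)+\langle s_i-w,z\rangle_*\le\frac{1-\rho\omega}{1-\omega}\cdot\frac{G_i(s_i)}\rho+\frac{\|z\|_*^2}{2\omega}.
$$

*Proof.* Test (7) with $(1-\omega)w+\omega s_i\in C_i$. By (5),

$$
(1-\omega)\Big(G_i(w)+\tfrac\omega2\|s_i-w\|_*^2\Big)\le\Big(\tfrac1\rho-\omega\Big)G_i(s_i).
$$

Divide by $1-\omega$ and use $\langle s_i-w,z\rangle_*\le\frac\omega2\|s_i-w\|_*^2+\frac1{2\omega}\|z\|_*^2$. ∎

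**Proposition 4.4.** *For both algorithms, all $n$ and all $\mu\in[0,1]$,*

$$
\frac\mu\alpha\,e_n\le\frac{e_n-e_{n+1}}{\rho\sigma}+\frac{\mu^2}2\Phi^2 . \tag{10}
$$

*Proof.* For $t\in[0,1]$ let $w_i:=t\,\theta_i(\hat p-p^n)$. Then

$$
w_i\in C_i,\qquad\sum_iw_i=t(\hat p-p^n),\qquad\sum_i\|w_i\|_*^2\le t^2\Phi^2 .
$$

*Algorithm 1.* Take $t=\mu$. All $G_i$ are the same function $G$. Convexity of $\mathcal D$, (3) and (7) give

$$
\mu e_n\le G\Big(\sum_iw_i\Big)\le\sum_i\ell(w_i)
=\sum_i\Big(G(w_i)+\tfrac12\|w_i\|_*^2\Big)
\le\frac1\rho\sum_iG(s_i)+\frac{\mu^2}2\Phi^2 ,
$$

and Lemma 4.1 yields (10).

*Algorithm 2.* We exchange the $w_i$ for the $s_i$ one at a time. For $i=0,\dots,M$ put

$$
z_i:=\sigma\sum_{j>i}w_j,\qquad q_i:=p_i^n+z_i ,
$$

so that $q_0=p^n+\sigma t(\hat p-p^n)$ and $q_M=p^{n+1}$. By (4),

$$
\begin{aligned}
\mathcal D(q_i)-\mathcal D(q_{i-1})&=G_i(\sigma w_i+z_i)-G_i(\sigma s_i+z_i)\\
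&=G_i(\sigma w_i)-G_i(\sigma s_i)+\sigma\langle s_i-w_i,z_i\rangle_* .
\end{aligned}
$$

Sum over $i$ and use $\sum_iG_i(\sigma s_i)=\mathcal D(p^n)-\mathcal D(q_M)$. Expanding $G_i(\sigma w_i)$ by (5), we obtain

$$
te_n\le\frac{\mathcal D(p^n)-\mathcal D(q_0)}\sigma
=\sum_{i=1}^M\Big(G_i(w_i)+\langle s_i-w_i,z_i\rangle_*+\tfrac{1-\sigma}2\|w_i\|_*^2\Big), \tag{11}
$$

where the inequality is convexity of $\mathcal D$. Put $\kappa:=\nu\sigma$. By (8), $\sum_{i=1}^M\|z_i\|_*^2\le\kappa^2t^2\Phi^2$. Lemmas 4.3 and 4.1 therefore give, for every $\omega\in(0,1)$,

$$
te_n\le\frac{1-\rho\omega}{1-\omega}\cdot\frac{e_n-e_{n+1}}{\rho\sigma}
+\Big(1-\sigma+\frac{\kappa^2}\omega\Big)\frac{t^2}2\Phi^2 . \tag{12}
$$

It remains to choose $\omega$ and $t$. Write $\varepsilon:=\sqrt{1-\rho}\le1$, so that $\alpha=1+\kappa+\varepsilon\kappa$. For $\omega=\kappa/\alpha$ the two coefficients in (12) satisfy

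$$
\frac{1-\rho\omega}{1-\omega}=1+\frac{\varepsilon^2\kappa}{1+\varepsilon\kappa}\le1+\frac{\varepsilon\kappa}{1+\kappa}=\frac\alpha{1+\kappa},
\qquad
1-\sigma+\frac{\kappa^2}\omega\le\alpha(1+\kappa).
$$

Taking $t=\mu/(1+\kappa)$ and multiplying (12) by $(1+\kappa)/\alpha$ gives (10). ∎

### 4.4 Proof of Theorem 4.2

If $n<n_0$, then $\Phi^2\le e_n/\alpha$. Hence (10) with $\mu=1$ gives $e_{n+1}\le(1-\frac{\rho\sigma}{2\alpha})e_n$, which proves the first bound in (9).

If $n\ge n_0$, then $0\le e_n<\alpha\Phi^2$, and we may take $\mu=e_n/(\alpha\Phi^2)$. With $c:=2\alpha^2\Phi^2/(\rho\sigma)$, this gives $e_n-e_{n+1}\ge e_n^2/c$. As long as $e_{n+1}>0$, it follows that

$$
\frac1{e_{n+1}}-\frac1{e_n}\ge\frac{e_n}{c\,e_{n+1}}\ge\frac1c .
$$

Since $e_{n_0}<\alpha\Phi^2\le c$, summation yields $1/e_n\ge(n-n_0+1)/c$ whenever $e_n>0$. This is the second bound, which is trivial if $e_n=0$. ∎

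## 5 Comparison

This section is not needed for the proof above.

### 5.1 The Proof of Hilb and Langer [5]

The monotonicity argument, the directions $w_i$ and the treatment of the parallel method are essentially those of [5]; compare also [9]. The passage from (10) to a linear phase followed by a sublinear one is standard, see Beck and Tetruashvili [1] and Both [2].

The proofs differ for the sequential method, where [5] proceeds in three stages.

1. The length of each step is bounded by comparing it with an exact local minimizer (Lemma 4.9 there).
2. The changes of the derivative during a sweep form a double sum, which is estimated by these lengths (Proposition 4.10).
3. The resulting inequality contains both the energy decrease and its square root. It is solved for the decrease by a separate case analysis (Lemma 4.7).

Lemma 4.3 and the identity in (11) replace all three stages. No step length is estimated, because $s_i-w_i$ is eliminated within the $i$-th subproblem. For the same reason, (12) is already linear in the energy decrease.

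The ingredients have precedents. Replacing summands one at a time is the device known as Lindeberg's method or the hybrid argument. The display in the proof of Lemma 4.3 is an inexact form of the three-point inequality for proximal steps, see Chen and Teboulle [4]. Lee and Wright [8] use the accuracy condition of Definition 3.1 and test it with multiples of the computed step, which corresponds to $w=0$ in that display.

### 5.2 Successive Subspace Correction [10, 12]

Partial sums of a decomposition, such as our $z_i$, govern the Xu–Zikatanov identity for linear problems [12]. Park [10] extends that identity to composite quadratic problems and also gives conditions for a sublinear rate. His inexact corrections are exact solutions of modified local problems, and the analysis uses the associated subdifferential inclusions. Definition 3.1 prescribes only an energy decrease.

Hilb and Langer suggest in their conclusion that $\alpha$ might be improved for the sequential method. Keeping the partial sums in (8) gives such an improvement in the first two cases below. The third case shows that some additional structure is necessary to improve the order in $M$.

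**Domain decomposition.** In the setting of (1), suppose that $|\nabla\tilde\theta_i|\le L$ almost everywhere, that at most $N_0$ of the $\tilde\theta_i$ are nonzero at any point, and that each $\tilde\theta_i$ equals $1$ on some ball. The last condition gives $\|\theta_i\|\ge1$, so $C_\theta^2\ge M$.

By the product rule, multiplication by $\varphi\in W^{1,\infty}(\Omega)$ has norm at most $\|\varphi\|_{L^\infty}+\|\nabla\varphi\|_{L^\infty}$ on $V$. Since $\nabla\tilde\theta_j=0$ almost everywhere on $\{\tilde\theta_j=0\}$, every partial sum in (8) has norm at most $1+N_0L$. Thus $\nu=1+N_0L$ is admissible, whatever the number of subdomains.

**Exact local minimization.** If $\rho=1$, we may let $\omega\to1$ in (12). Section 4.4 then shows that Algorithm 2 satisfies (9) with $\alpha=1$ and with $\Phi^2$ replaced by $(1-\sigma+\nu^2\sigma^2)\Phi^2$, also in the definition of $n_0$.

If the $\theta_i$ are nonzero orthogonal projections, then $\nu=1$ is admissible and this factor is at most $1$. The sequential method then satisfies the same estimate as the parallel one, for all $\sigma\le1$ instead of $\sigma\le1/M$.

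**A lower bound under (6) alone.** We use the classical example of projections onto equally spaced lines. Let $V=W=K=\mathbb R^2$, $\Lambda=B=I$, $f=0$, $\rho=\sigma=1$ and $M\ge2$. Set

$$
u_i:=\big(\cos\tfrac{\pi i}M,\ \sin\tfrac{\pi i}M\big)^{\mathsf T},\qquad
\theta_i:=\tfrac2M\,u_iu_i^{\mathsf T},\qquad p^0:=(0,1)^{\mathsf T}.
$$

Then (6) holds, $e_0=\frac12$ and $\Phi^2=4/M$. The $i$-th substep of Algorithm 2 projects onto $u_i^\perp$, so

$$
e_1/e_0=\cos^{2M}(\pi/M)\ge1-\pi^2/M .
$$

Suppose that (9) holds with some $\alpha>0$ and the corresponding $n_0$. If $n_0=0$, then $\alpha>M/8$. Otherwise the first bound at $n=1$ forces $\alpha\ge M/(2\pi^2)$. Hence the linear growth of $\alpha$ in $M$ cannot be avoided in the general Hilbert space setting.

## 6 Conclusion

The convergence theorem of Hilb and Langer follows from one test of each local accuracy condition and one telescoping sum. The argument covers all admissible relaxation and accuracy parameters and reproduces the original constants. It also shows that the additional factor in the sequential estimate is controlled by the partial sums of the partition of unity.
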